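# Uniqueness of Non-negative Matrix Factorization with Leaking Anchors

Claude

*Autonomous unpublished manuscript*

## 1. A small leak separates exact from approximate uniqueness

Recall the setting of the two uniqueness theorems in Section 3 of the supplement to (Bhattacharyya et al., 2016). We have $A=BC$ of rank $k$, with $B\in\mathbb R_+^{d\times k}$ and $C\in\mathbb R_+^{k\times n}$. An *NMF* of $A$ is any non-negative factorization of inner dimension $k$. Two NMFs are identified if they differ by scaling and permuting the basis vectors. The following is assumed throughout.

**Pure Records Assumption.** Every unit vector of $\mathbb R^k$ is a column of $C$.

Call a non-negative vector $b$ *$v$-dominant* if $b_v$ exceeds the sum of its other entries. An *anchor* for column $v$ is a $v$-dominant row $b$ of $B$. Its *leak* is $\sum_{c\ne v}b_c/b_v$, and its *size* is its number of non-zero entries.

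Theorem 2 of Bhattacharyya et al. says that the NMF is unique if every column has an anchor with zero leak. Their Theorem 3 allows leaks. Suppose the columns of $B$ sum to 1, and each has mass at least $p_0$ on its own set of rows, where every other column has mass at most $p_1<p_0^2/4k$. With no noise, the theorem puts the basis vectors of every NMF within $\ell_1$ distance $4kp_1/p_0$ of those of $B$.

This radius is positive for any leak. We ask what lies inside it, even under a much stronger assumption.

**$\rho$-Leak Assumption.** $B$ has $k$ entries equal to 1, in distinct rows and columns. All its other entries together sum to at most $\rho/k$, where $0<\rho\le 1/8$.

After normalizing columns this gives $p_0\ge 1/(1+\rho)$ and $p_1\le\rho/k$, so all NMFs lie within $5\rho$ of $B$. We show that they can nevertheless form an arbitrarily complicated set.

- For every $\rho$, the NMFs other than $(B,C)$ can reproduce the solution set of any bounded system of quadratic equations. Deciding uniqueness is therefore $\forall\mathbb R$-complete (Section 2).
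- With anchors of size four, it is NP-hard to tell a noise-stable factorization from a non-unique one. Also, a unique NMF with pure records can be upset by doubly exponentially small noise (Section 3).
- With anchors of size two, uniqueness can be decided in polynomial time (Section 4).
- Recognizing the primes of the semigroup of non-negative matrices is $\forall\mathbb R$-complete (Section 5).

Here $\exists\mathbb R$ is the class of problems that reduce in polynomial time to solving polynomial equations over the reals. The class $\forall\mathbb R$ consists of their complements and contains coNP.

Conditions for uniqueness were given in (Donoho & Stodden, 2003; Laurberg et al., 2008; Gillis, 2012; Huang et al., 2014). Later work treats local uniqueness (Krone & Kubjas, 2021), uniqueness of individual basis vectors (Gillis & Rajkó, 2023), and robustness of the minimum-volume factorization (Barbarino et al., 2025). Our results show that, unless P = NP, no efficiently checkable condition is both necessary and sufficient, even with pure records.

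The closest hardness results concern the *existence* of a factorization. Vavasis (2009) proved this NP-hard, and Chistikov et al. (2017) showed that irrational entries may be needed. Shitov (2016) proved $\exists\mathbb R$-completeness and a universality theorem for general matrices. Pure records, often called separability in that literature, are the standard way around these results, since a factorization then exists and can be found in polynomial time (Arora et al., 2012). To our knowledge, neither universality nor hardness of uniqueness was known in this class.

Two ideas are borrowed. Encoding arithmetic by collinear points is von Staudt's method, as used by Mnëv (1988). Our switch is modelled on the cyclic prime matrices of Richman & Schneider (1974).

## 2. A universality theorem for exact NMF

### 2.1. Notation

Column indices of $B$ are called *nodes*, and $e_v$ is the unit row vector of node $v$. A *cover* of $B$ is a non-negative $k\times k$ matrix $M$ such that $B=B'M$ for some $B'\ge0$. Row $v$ of $M$ is $m_v$.

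A row $b$ of $B$ equals $\beta M$, where $\beta$ is the corresponding row of $B'$. We say that $b$ *uses* $m_v$ if $\beta_v>0$. Since nothing cancels,

$$b\text{ uses }m_v\ \Longrightarrow\ \operatorname{supp}(m_v)\subseteq\operatorname{supp}(b).\tag{1}$$

A *core* is a non-negative rational matrix $H$ whose columns are indexed by a set $V$ and a *root* $0$. The root has level 0, and each $v\in V$ has a level $\operatorname{lev}(v)\in\{1,2,3\}$. For each $v\in V$ there is a designated row $u_v$, which has entry 1 at $v$ and all its other non-zero entries at lower levels. The remaining rows are *extra* rows.

### 2.2. Switch Procedure

**Input:** A core $H$ and a rational $\rho\in(0,1/8]$. **Output:** A matrix $B$.

1. **Add nodes.** List $V=\{v_1,\dots,v_r\}$. Add nodes $w_1,\dots,w_r$ of level 0, and put $w_0=0$. Thus $k=2r+1$. Let $\eta=\rho/(k(\sigma+2r))$, where $\sigma$ is the sum of the entries of $H$.
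2. **Add rows.** Pad $H$ with zeros and append the rows
$$u_0=e_0+\eta e_{w_1},\qquad u_{w_i}=e_{w_i}+\eta e_{w_{i+1}}+\eta^4e_{v_i}\quad(1\le i\le r),$$
where $e_{w_{r+1}}=0$. Call the result $\hat B$.
3. **Scale.** Multiply each column $v$ by $\eta^{-\operatorname{lev}(v)}$, each row $u_v$ by $\eta^{\operatorname{lev}(v)}$, and each extra row by $\eta^4$. Return the result.

After Step 3, row $u_v$ still has entry 1 at $v$. All other entries of $B$ sum to at most $\eta(\sigma+2r)=\rho/k$. So the $\rho$-Leak Assumption holds, and the $u_v$ are anchors.

**Theorem 1.** *Let $Z$ be the set of solutions in $[0,1]^N$ of a system of rational polynomial equations of degree at most 2. Given the system and $\rho$, one can construct in polynomial time a rational $B$ that satisfies the $\rho$-Leak Assumption, has anchors of size at most 7, and has the following property. For every $C$ with pure records, the NMFs of $BC$ are exactly*
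$$(B,C)\qquad\text{and}\qquad\big(BM(x)^{-1},\,M(x)C\big),\quad x\in Z,$$
*and these are all distinct.*

*The matrix $M(x)$ has unit diagonal. Its entries are rational functions of $x$ over $\mathbb Q$, defined on all of $Z$. Each $x_i$ is an affine function over $\mathbb Q$ of one entry of $M(x)$.*

The proof rests on four lemmas.

### 2.3. Covers and the Switch

**Lemma 1.** *If $B$ has rank $k$, the NMFs of $BC$ are the pairs $(BM^{-1},MC)$ with $M$ a cover of $B$. Two covers give the same NMF exactly when they differ by scaling and permuting rows.*

*Proof.* Suppose $BC=B'C'$. Restricting to the pure records gives $B=B'M$, with $M$ a submatrix of $C'$. So $M$ is invertible and $B'$ has rank $k$. From $B'C'=B'MC$ we get $C'=MC$. The converse and the last assertion are immediate. □

Uniqueness thus depends only on $B$, and we speak of the NMFs of $B$.

**Lemma 2.** *Suppose every node $v$ has an anchor $u_v$, and let $M$ be a cover. Its rows can be ordered and scaled in exactly one way so that $m_v$ is $v$-dominant and $M_{vv}=1$. Then $u_v$ uses $m_v$, so*
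$$v\in\operatorname{supp}(m_v)\subseteq\operatorname{supp}(u_v).\tag{2}$$
*If all these anchors have leak at most $1/9$, the coefficient of $m_v$ in $u_v$ is at least $\frac45\|u_v\|_1$.*

*Proof.* The anchors form a strictly diagonally dominant matrix, so $B$ and $M$ have rank $k$. Scale the anchors and the rows of $M$ to sum to 1. Then $u_v$ is a convex combination of rows of $M$, so it uses a row with weight above $1/2$ on $v$. No row has this property for two nodes. As there are $k$ rows, each node has exactly one such row.

If the leaks are at most $1/9$, the same argument shows that $m_v$ has weight at least $0.9$ on $v$. Every other row then has weight at most $0.1$ there. So the convex coefficient of $m_v$ in $u_v$ is at least $8/9$. Undoing the scaling gives a coefficient of at least $\frac89\cdot\frac9{10}\|u_v\|_1$. □

We call such a cover *normalized*. The NMF $(B,C)$ corresponds to $M=I$.

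It is easier to calculate with $\hat B$ than with $B$. Scaling the rows of a matrix does not change its covers. If $D$ is the column scaling of Step 3, a normalized cover $M$ of $B$ corresponds to the cover $DMD^{-1}$ of $\hat B$. This has unit diagonal and satisfies (2), and we call it normalized too.

**Lemma 3 (All or nothing).** *Let $M$ be a normalized cover of $\hat B$.*

*(a) If $m_0=e_0$, then $M=I$.*

*(b) If $m_0\ne e_0$, then a core row $b$ uses only rows $m_v$ with $v\in V\cap\operatorname{supp}(b)$.*

*(c) If $m_v\ne e_v$ for all $v\in V$, then $m_{w_i}=u_{w_i}$ for $0\le i\le r$.*

*Proof.* For $w\in\{w_0,\dots,w_r\}$, call the nodes of $\operatorname{supp}(u_w)\setminus\{w\}$ the *children* of $w$. Every child $c$ satisfies
$$\operatorname{supp}(u_c)\cap\operatorname{supp}(u_w)=\{c\}.\tag{3}$$
By (1)–(3), coordinate $c$ of $u_w$ can come only from $m_w$ or $m_c$. Moreover, $u_w$ can use $m_c$ only if $m_c=e_c$.

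So if $m_w=e_w$, then $m_c=e_c$ for each child $c$. Every node descends from the root, which proves (a).

If $m_c\ne e_c$ for every child, then $u_w$ uses only $m_w$, so $m_w=u_w\ne e_w$. Downward induction from $w_r$ proves (c).

In case (b), $m_0$ is positive at $w_1$, where every core row vanishes. Apply (1). □

### 2.4. Planar Systems

Let $\Delta=\{X\in\mathbb R_+^3:X_1+X_2+X_3=1\}$ and $z=(\frac13,\frac13,\frac13)$. A *planar system* has unknown points $X_j\in\Delta$, $j\in J$, and two kinds of constraints.

- **Equations.** $\sum_j\lambda_jX_j=y$, for a given rational probability vector $\lambda$ and a given rational $y\in\Delta$.
- **Segments.** $tX_i+(1-t)X_j=z$, for given $i\ne j$. Each segment has its own unknown $t\in[0,1]$.

Every point is required to occur with positive weight in some equation.

**Lemma 4.** *One can construct in polynomial time a planar system whose solutions are in bijection with $Z$. All its unknowns are rational functions of $x\in Z$ over $\mathbb Q$, and each $x_i$ is an affine function of a coordinate of one point.*

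*Proof.* We may assume that every given equation involves a variable. We first work in $\mathbb R^2$. Take unknown vectors $h_i,g_i$ for each variable $x_i$, and $q_{ij}$ for each monomial $x_ix_j$ that occurs. Impose
$$h_i\in\mathbb R_+(1,0),\qquad g_i\in\mathbb R_+(0,1),\qquad(1,1)-h_i-g_i\in\mathbb R_+(1,1),$$
$$q_{ij}\in\mathbb R_+(0,1),\qquad h_i+q_{ij}\in\mathbb R_+\big((1,0)+g_j\big).$$
The first line says exactly that $h_i=(x_i,0)$ and $g_i=(0,x_i)$ for some $x_i\in[0,1]$. The second then says that $q_{ij}=(0,x_ix_j)$. Each polynomial equation becomes an affine equation in the $g_i$ and $q_{ij}$.

For each condition $f\in\mathbb R_+f'$, add unknowns $F,F'$ and the constraints
$$F=f,\qquad F'=-f',\qquad tF+(1-t)F'=0.$$
In every case $f'\ne0$, so these constraints are equivalent to the condition. If $f=\mu f'$, they force $t=1/(1+\mu)$. Here $\mu$ is one of $x_i$, $1-x_i$ and $x_ix_j$.

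Next give every unknown vector $f$ a partner $\bar f$, with the equation $f+\bar f=0$. Use the partners to remove negative coefficients, and divide each equation by the sum of its coefficients.

In any solution all unknown vectors lie in $[-1,1]^2$. Let $R\ge1$ be an integer such that all right-hand sides lie in $[-R,R]^2$. The injective affine map
$$f\mapsto z+(f_1,f_2,-f_1-f_2)/(6R)$$
sends $[-R,R]^2$ into $\Delta$ and $0$ to $z$. It carries our constraints to a planar system with the same solutions. □

### 2.5. Finding All Factorizations

*Proof.* (**of Theorem 1**) Take the planar system of Lemma 4 and build a core as follows. Level 1 is a set $L$ of three nodes. We regard points of $\Delta$ as vectors supported on $L$, and write $\mathbf 1_L$ for the indicator of $L$. Level 2 is $J$. Level 3 has two nodes $s,s'$ for each segment. With $i,j$ the endpoints of the segment, the designated rows are
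$$\begin{aligned}
u_l&=e_l+e_0\quad(l\in L),&u_j&=e_j+\mathbf 1_L+2e_0\quad(j\in J),\\
u_s&=e_s+e_i+e_j+z,&u_{s'}&=e_{s'}+e_i+e_j+\mathbf 1_L+2e_0.
\end{aligned}$$
Each segment and each equation also gets an extra row:
$$b_s=e_s+e_{s'}+e_i+e_j,\qquad b_{\lambda,y}=\sum_j\lambda_je_j+y.$$
Apply the Switch Procedure. All anchors have size at most 7.

*Every solution gives a cover.* Put $m_v=u_v$ for $v\in L\cup\{w_0,\dots,w_r\}$, and
$$m_j=e_j+X_j,\qquad m_s=e_s+(1-t)e_i+te_j,\qquad m_{s'}=e_{s'}+te_i+(1-t)e_j.\tag{4}$$
With $Y=(1-t)X_i+tX_j\in\Delta$, we have
$$\begin{aligned}
u_j&=m_j+\textstyle\sum_{l\in L}(1-X_{jl})m_l,&b_{\lambda,y}&=\textstyle\sum_j\lambda_jm_j,\\
u_s&=m_s+tm_i+(1-t)m_j,&b_s&=m_s+m_{s'},\\
u_{s'}&=m_{s'}+(1-t)m_i+tm_j+\textstyle\sum_{l\in L}(1-Y_l)m_l.
\end{aligned}$$
All coefficients are non-negative, so $M$ is a cover. Since $m_v\le u_v$ entrywise, its rows are dominant after scaling, so it is normalized. Different solutions give different matrices, and none gives $I$.

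*Every normalized cover $M\ne I$ comes from a solution.* By Lemma 3(a), $m_0\ne e_0$, so Lemma 3(b) applies. We read the core rows in turn, using (1) and (2).

1. The row $u_l$ can use only $m_l$. Hence $m_l=u_l$.
2. The row $u_j$ is $m_j$ plus a combination of the $m_l$. The functional $\psi(b)=\sum_{l\in L}b_l-b_0$ is 0 on each $m_l$ and 1 on $u_j$. Hence $\psi(m_j)=1$.
3. The row $b_{\lambda,y}$ vanishes at the root, so it uses no $m_l$. Its coordinates in $J$ then give $b_{\lambda,y}=\sum_j\lambda_jm_j$. Every $j$ occurs in some equation, so every $m_j$ vanishes at the root. By Step 2, $m_j=e_j+X_j$ with $X_j\in\Delta$. The coordinates in $L$ show that all equations hold.
4. The row $b_s$ vanishes on $L$, so it uses neither $m_i$ nor $m_j$. Hence $b_s=m_s+m_{s'}$. For some $t,t'\in[0,1]$ we therefore have $m_{s'}=e_{s'}+te_i+t'e_j$ and $m_s=e_s+(1-t)e_i+(1-t')e_j$.
5. The row $u_s$ vanishes at the root, so it uses no $m_l$. Thus $u_s=m_s+tm_i+t'm_j$, which gives $z=tX_i+t'X_j$. Summing coordinates gives $t'=1-t$.

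So the planar system is satisfied and (4) holds. No $m_v$ with $v\in V$ is a unit vector, and Lemma 3(c) determines the remaining rows. Lemmas 1, 2 and 4 now give the theorem. □

**Corollary 1.** *Fix a rational $\rho\in(0,1/8]$ and consider rational matrices $B$ satisfying the $\rho$-Leak Assumption.*

*(a) Deciding whether the NMF of $B$ is unique is $\forall\mathbb R$-complete.*

*(b) The normalized covers other than $I$ can form a space homeomorphic to any finite simplicial complex.*

*(c) For every algebraic $\alpha\in[0,1]$, some $B$ has exactly two NMFs, and the second can be written over a subfield of $\mathbb R$ if and only if that subfield contains $\alpha$.*

*Proof.* (a) Non-uniqueness means that $B=B'M$ with $B',M\ge0$ and two positive entries in some row of $M$. This is an $\exists\mathbb R$ statement. For hardness, it is $\exists\mathbb R$-complete to decide whether equations of the forms $x=1$, $x+y=z$ and $xy=1$ have a common solution in $[1/2,2]^N$ (Abrahamsen et al., 2018). Map this box affinely to $[0,1]^N$ and apply Theorem 1.

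(b) Take one variable per non-empty face. Impose $\sum_ix_i=1$, and $x_ix_j=0$ for incomparable faces. Then $Z$ is the barycentric subdivision.

(c) Use variables for the powers of $\alpha$, impose its minimal polynomial, and isolate the root with two slack variables. The system has one solution, whose coordinates generate $\mathbb Q(\alpha)$. Normalizing a cover preserves any field containing its entries. □

In these instances every normalized cover other than $I$ has $M_{0,w_1}=\eta$. So $(B,C)$ is always an isolated NMF, and a test of local uniqueness cannot detect the others.

## 3. Uniqueness of approximate NMF

Define
$$\operatorname{dist}(B,B')=\min_{\pi}\ \max_v\ \min_{\alpha\ge0}\frac{\|B_{\cdot,v}-\alpha B'_{\cdot,\pi(v)}\|_1}{\|B_{\cdot,v}\|_1},$$
where $\pi$ ranges over permutations. This is always at most 1. Call $B$ *$K$-stable* if
$$\operatorname{dist}(B,B')\le K\|B-B'M\|_{\max}\qquad\text{for all }B'\in\mathbb R_+^{d\times k},\ M\in\mathbb R_+^{k\times k}.$$
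An entrywise approximate NMF of $BC$ restricts to one of $B$. Stability is thus an error bound for approximate NMF with no term for the leak. It implies uniqueness.

To *magnify* an output of the Switch Procedure, multiply its row $u_0$ by $1/\eta$. This gives up the $\rho$-Leak Assumption but does not change the covers.

**Lemma 5.** *Let $B$ be a magnified output, and let $B=B'M$ with $M$ normalized and $m_0=e_0+\eta e_{w_1}$. Then column $w_1$ of $B$ is at relative $\ell_1$ distance at least $1/3$ from every non-negative multiple of every column of $B'$.*

*Proof.* We have $B'\le B$ entrywise, since $M$ has unit diagonal. Before magnification, column $v$ of $B'$ is at least $4/5$ in row $u_v$, by Lemma 2. Its other entries sum to at most $\rho/k\le1/24$. Row $u_0$ of $B'$ is $e_0$, so magnification only increases the large entry of column 0. Hence each column of $B'$ has at least $19/20$ of its mass in one entry.

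Column $w_1$ of $B$ consists of two ones and otherwise zeros. Let $y$ be a multiple of a column of $B'$. If $\|y\|_1>3$, the distance exceeds 1. Otherwise $y$ is at most $3/20$ in one of those two positions, and the distance is at least $17/20$. Divide by $\|B_{\cdot,w_1}\|_1=2$. □

### 3.1. Stability is hard to recognize

**Theorem 2.** *There is a polynomial $K$ such that, for each rational $\rho\in(0,1/8]$, it is NP-hard to distinguish the following cases for a matrix $B$ that satisfies the $\rho$-Leak Assumption with anchors of size at most 4:*

*(i) $B$ has a second NMF;*

*(ii) $B$ is $K(k/\rho)$-stable.*

*Without the $\rho$-Leak Assumption, the second NMF in (i) can be required to be at distance at least $1/3$.*

*Proof.* We reduce from positive 1-in-3 SAT, which is NP-complete (Schaefer, 1978). It asks for a Boolean solution of distinct clauses $x_{j_1}+x_{j_2}+x_{j_3}=1$, each on three distinct variables. We assume that every variable occurs in a clause.

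The core has nodes $l^+,l^-$ at level 1. For each variable it has a node $j$ at level 2 and nodes $j^+,j^-$ at level 3. The designated rows are
$$u_{l^\pm}=e_{l^\pm}+e_0,\qquad u_j=e_j+e_{l^+}+e_{l^-}+e_0,\qquad u_{j^\pm}=e_{j^\pm}+e_j+e_{l^\pm}.$$
The extra rows, one per variable and one per clause, are
$$b_j=e_{j^+}+e_{j^-}+u_j,\qquad e_{j_1}+e_{j_2}+e_{j_3}+e_{l^+}+2e_{l^-}.$$
Apply the Switch Procedure. Both $d$ and $1/\eta$ are polynomial in $k/\rho$.

*The satisfiable case.* If $x_j=1$, put $m_j=e_j+e_{l^+}$ and $m_{j^+}=e_{j^+}$. If $x_j=0$, do the same with minus signs. Put $m_v=u_v$ for all other nodes. For $x_j=1$,
$$u_j=m_j+m_{l^-},\qquad u_{j^+}=m_{j^+}+m_j,\qquad b_j=m_{j^+}+m_{j^-}+m_{l^+}.$$
The case $x_j=0$ is symmetric, and each clause row is the sum of its three $m_j$. So $M$ is a normalized cover other than $I$.

*The unsatisfiable case.* Let $\|B-B'M\|_{\max}=\delta$. Since $\operatorname{dist}\le1$, we may assume that $\delta$ is below any fixed inverse polynomial in $k/\rho$. Apply Lemma 2 to the matrix $B'M$ and normalize $M$. The entries of $M$ are then at most 1, and the coefficient of $m_v$ in the row approximating $u_v$ is at least $1/2$.

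Pass to the coordinates of $\hat B$. This leaves those coefficients unchanged, and multiplies errors and entries by at most $\eta^{-4}$. Write $a\approx a'$ when $|a-a'|\le\operatorname{poly}(k/\rho)\,\delta$. Each row $b$ has coefficients $\beta\ge0$ with $\beta M\approx b$, so (1) becomes
$$b_c=0\ \Longrightarrow\ \beta_vM_{vc}\approx0\quad\text{for all }v.\tag{5}$$
In particular, $\beta_v\approx0$ for $v\notin\operatorname{supp}(b)$, and $M_{vc}\approx0$ for $c\notin\operatorname{supp}(u_v)$.

Suppose first that $M_{0,w_1}>\eta/2$. By (5), $\beta_0\approx0$ in every core row. The rows $u_{l^\pm}$ give $m_{l^\pm}\approx u_{l^\pm}$. The row $u_j$ then gives
$$M_{j,l^+}+M_{j,l^-}-M_{j,0}\approx1.$$
A clause row has $\beta_j\approx1$ for its three variables. It vanishes at the root, so $\beta_{l^\pm}\approx0$ and $M_{j,0}\approx0$. Put $x_j=M_{j,l^+}$. Then $M_{j,l^-}\approx1-x_j$, and $x_{j_1}+x_{j_2}+x_{j_3}\approx1$ for every clause.

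We claim that $M_{j,l^+}$ and $M_{j,l^-}$ cannot both be at least $1/10$. If they were, (5) would give $\beta_j\approx0$ in both rows $u_{j^\pm}$, and hence $M_{j^\pm,j}\approx1$. The row $b_j$ has $\beta_{j^\pm}\approx1$. Its approximation would then be at least $3/2$ in coordinate $j$, where $b_j$ equals 1. This proves the claim.

Every $x_j$ is therefore within $1/9$ of 0 or 1. After rounding, each clause sum is an integer within $1/2$ of 1. This contradicts unsatisfiability.

Hence $M_{0,w_1}\le\eta/2$. Let $c$ be a child of $w\in\{w_0,\dots,w_r\}$. By (3) and (5), the row $u_w$ has $\beta_w\approx1$ and
$$M_{wc}+\beta_c\approx(u_w)_c.$$
If $M_{wc}\le(u_w)_c/2$, then $\beta_c\ge\eta^4/4$, and (3) and (5) give $m_c\approx e_c$. The error here does not depend on earlier steps. So induction from the root gives $m_c\approx e_c$ for all $c\ne0$, with one polynomial bound.

The row $u_{l^+}$ now has $\beta_0\approx1$, so (5) gives $m_0\approx e_0$ as well. Thus $M\approx I$ and $B'\approx B$, which proves (ii).

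For the last assertion, magnify $B$ and apply Lemma 5. The stability constant grows by a factor of at most $1/\eta$. □

### 3.2. Uniqueness does not give useful stability

**Theorem 3.** *For every $N\ge2$ there is a non-negative rational matrix $B$ of full column rank, with $O(N)$ rows and columns and entries of $O(\log N)$ bits, whose NMF is unique, and for which some non-negative $B',M$ satisfy*
$$\|B-B'M\|_{\max}\le2^{-2^N},\qquad\operatorname{dist}(B,B')\ge1/3.$$

*Proof.* For $\theta\in[0,1]$, consider the system
$$x_0=\tfrac12,\qquad x_i=x_{i-1}^2\quad(1\le i\le N),\qquad x_N=\theta.$$
Apply the construction of Theorem 1 with $\rho=1/8$ and $R=1$, and magnify. Call the result $B_\theta$.

The parameter $\theta$ occurs only in the point $y$ of one extra row. Since $y$ sums to 1, the value of $\eta$ does not depend on $\theta$. Hence $\|B_\theta-B_0\|_{\max}\le\theta$, and column $w_1$ is the same in both matrices.

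Take $B=B_0$, which has the stated size. Its system has no solution, so its NMF is unique. For $\theta=2^{-2^N}$ the system has a solution, which gives $B_\theta=B'M$ as in Lemma 5. □

## 4. A polynomial-time test when anchors barely overlap

Fix an anchor $u_v$ for every node, scaled to have entry 1 at $v$. Let $U$ be the matrix with these rows. The *leak graph* has an arc $v\to c$ whenever $c\ne v$ and $U_{vc}>0$.

The obstruction (i) below is well known (Huang et al., 2014). The first overlap hypothesis parallels a sufficient condition for primality in (Richman & Schneider, 1974).

**Theorem 4.** *Suppose the supports of any two of these anchors share at most one node, or all of them have size at most 2. Then $B$ has a second NMF if and only if one of the following holds:*

*(i) the support of one column of $B$ is contained in that of another;*

*(ii) $B_{\cdot,S}\,U_{SS}^{-1}\ge0$ for some strong component $S$ of the leak graph with $|S|\ge2$.*

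*Both conditions can be checked in polynomial time.*

*Proof.* If column $v$ is supported inside column $c$, then $I+\varepsilon e_v^Te_c$ is a cover for small $\varepsilon>0$. Under (ii), $U_{SS}\oplus I$ is a cover. Either gives a second NMF.

Conversely, let $B=B'M$ with $M\ne I$ normalized. Form the digraph of the positive off-diagonal entries of $M$ and discard isolated nodes. Take a strong component $S$ that no arc enters. Then $B_{\cdot,S}=B'_{\cdot,S}M_{SS}$.

If $S=\{v\}$, there is an arc $v\to c$, and $B_{\cdot,c}\ge M_{vc}B_{\cdot,v}$ gives (i). If $|S|=2$, the two columns have equal supports, which also gives (i).

Let $|S|\ge3$, and replace $M$ by the normalized cover $M_{SS}\oplus I$. Every leak arc $v\to c$ with $c\in S$ satisfies $\operatorname{supp}(u_c)\cap\operatorname{supp}(u_v)=\{c\}$. This is immediate under the first hypothesis. Under the second, it holds because $S$ is a leak cycle of length at least 3.

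Since $m_c\ne e_c$, it follows that $u_v$ uses no $m_c$ with $c\in S\setminus\{v\}$. So the restriction of $u_v$ to $S$ is $m_v$ if $v\in S$, and zero otherwise. Thus $M_{SS}=U_{SS}$ and $S$ is a strong component of the leak graph. This is (ii). □

We have not settled the case of anchors of size 3, nor whether $\forall\mathbb R$-hardness begins below size 7.

## 5. Prime non-negative matrices

A square non-negative matrix is *monomial* if it has exactly one positive entry in each row and column. It is *prime* if it is not monomial and, in every factorization into two square non-negative matrices, one factor is monomial. Richman & Schneider (1974) gave one necessary and one sufficient condition for primality, and Picci et al. (1998) classified the primes in several subclasses. Theorem 1 shows why a general classification is difficult.

**Theorem 5.** *Deciding whether a rational non-negative matrix is prime is $\forall\mathbb R$-complete. This holds even for stochastic matrices in any fixed entrywise neighbourhood of the identity.*

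*Proof.* Non-primality is an existential statement about two factors, so the problem is in $\forall\mathbb R$.

For hardness, take $B$ from Theorem 1, with anchor matrix $U$. Let $W$ be its set of nodes, $W'=\{v':v\in W\}$ a copy of $W$, $h$ a new index, and $T$ the set of rows of $B$. With $\zeta=\rho/d$, define on $W\cup W'\cup\{h\}\cup T$
$$Q=\begin{pmatrix}U&\zeta I&0&0\\0&I&\zeta\mathbf 1&0\\0&0&1&\zeta\mathbf 1^T\\\zeta B&0&0&I\end{pmatrix}.$$
We show that $Q$ is prime exactly when the NMF of $B$ is unique.

Let $M$ be a non-monomial cover of $B$. The rows of $U$ are rows of $B$, so $F=Q(M^{-1}\oplus I)$ is non-negative. It agrees with $Q$ outside the columns in $W$, so it is not monomial. Hence $Q=F(M\oplus I)$ is not prime.

Conversely, let $Q=FG$ with neither factor monomial. Every row of $Q$ is an anchor. By Lemma 2 we may assume that $G$ has unit diagonal and $F$ has positive diagonal. Both are then supported inside the support of $Q$.

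Call an index $v$ *entered* if $F_{iv}>0$ for some $i\ne v$. If also $G_{vc}>0$ with $c\ne v$, then $Q_{iv}$, $Q_{vc}$ and $Q_{ic}$ are all positive. The block pattern allows this only when $v,c\in W$. Therefore
$$v\text{ entered},\quad c\ne v,\quad\{v,c\}\not\subseteq W\quad\Longrightarrow\quad G_{vc}=0.\tag{6}$$

Consider a pair $(v,c)$ of the form $(w,w')$, $(w',h)$ or $(h,i)$, where $w\in W$ and $i\in T$. The supports give $\zeta=Q_{vc}=F_{vv}G_{vc}+F_{vc}$. By (6), if $v$ is entered then so is $c$.

If $i\in T$ is entered, (6) gives
$$\zeta B_{i,\cdot}=F_{i,W}\,G_{WW}.\tag{7}$$
No row of $B$ is zero, so some node of $W$ is then entered.

Since $F$ is not diagonal, some index is entered. The implications above show that $h$ is entered, and hence so is all of $T$. By (7), $\zeta B=F_{TW}G_{WW}$. As $B$ has rank $k$, no column of $F_{TW}$ vanishes. So all of $W$ is entered, and then all of $W'$.

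Now (6) gives $G=G_{WW}\oplus I$. Thus $G_{WW}$ is a non-monomial cover of $B$, as required.

Finally, scaling the rows of $Q$ to sum to 1 preserves primality and gives a matrix within $O(\rho)$ of the identity. □
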